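# Rhythmic neuromorphic control of lightly damped mechanisms: One neuron selects one mode

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neuron that fires a fixed impulse at each zero crossing is known to drive a linearized pendulum to a unique hybrid limit cycle. In a mechanism with several modes, the same neuron excites all of them, and it is unclear whether any rhythm emerges. We answer this question for linear mechanisms with any finite number of modes, in the limit of light damping. We assume rationally independent natural frequencies, generic resonance peak heights, and a sensor in phase with the actuator. We prove that each mode carries a hybrid limit cycle, which is exponentially stable exactly when its resonance peak exceeds half of the highest one. We then prove that solutions converge exponentially to one of these cycles. The fraction of exceptional initial conditions, in any ball on the scale of the cycles, tends to zero with the damping. The main step is an inequality for sums of sinusoids, valid for any number of terms, which shows that every multi-frequency steady state of the averaged dynamics is unstable.

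## I. Introduction

Spiking controllers act through short events and otherwise leave the plant in open loop [1]. This suits rhythmic tasks such as locomotion, where the mechanics should shape the motion. The pendulum was proposed in [2] as a test case. Petri, Postoyan and Heemels [3] modeled the controller as an impulse at each zero crossing, and proved that the linearized closed loop has a unique, exponentially stable hybrid limit cycle. Amplitude adaptation is studied in [4], Poincaré-map conditions in [5], and local stability with nonlinear mechanics and finite pulses in [6]. These analyses concern one degree of freedom. The event-based small-gain theorem of [7] allows general plants, but presupposes one-to-one entrainment.

Legs and compliant robots have several modes, which switching controllers are used to excite [8]. A question then arises that has no counterpart for the pendulum: does a rhythm form at all? The measured signal is a sum of incommensurate sinusoids, its zero crossings are irregular, and each spike acts on every mode.

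Competition between modes is classical for oscillators with a cubic nonlinearity. Two modes were treated by van der Pol [9], and a single-mode selection theorem for many modes with equal coefficients is given in [10]. The averaged equations are polynomial in that case. A spiking neuron instead acts as a relay, which has no small-amplitude expansion. For relays, the two-sinusoid describing function [11, Ch. 5] covers two modes and predicts the factor one half found below, while the linear matrix inequalities of [12] can certify global stability for a given plant. Entrainment of several degrees of freedom by central pattern generators is analyzed by harmonic balance in [13]. We know of no earlier result that rules out stable multi-frequency oscillations under spiking or relay feedback for an arbitrary number of modes.

The objective of this work is to provide such a result for the controller of [3]. We consider lightly damped linear mechanisms under in-phase, non-resonance and genericity conditions (Section III), and model the closed loop as a hybrid system (Section IV). We construct one hybrid limit cycle per mode and determine which are stable (Section V). We then show that the averaged amplitudes obey a gradient system, in which every equilibrium with two or more active modes is unstable (Section VI). This is the core of the paper. We deduce that the hybrid system converges to a single rhythm from all but a vanishing fraction of initial conditions as the damping tends to zero (Section VII). We finally treat a chain of pendulums, comment on design (Section VIII), and conclude (Section IX).

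## II. Preliminaries

The identity matrix is $I_{\rm d}$, the $k$-th unit vector is $\mathbf e_k$, and $|x|_{\mathcal A}$ is the distance from $x$ to a set $\mathcal A$. The angles $\theta_1,\dots,\theta_n$ are independent and uniform on $[0,2\pi)$, and $\mathbb E$ denotes expectation. Hybrid time domains, solutions and the hybrid basic conditions are as in [14]. We use the following facts.

**(F1)** A random vector $Z\in\mathbb R^m$ satisfies $\mathbb P(|Z|\le\delta)\le C_m\delta^m\int_{|\xi|\le1/\delta}|\mathbb E\exp(\mathrm i\xi^\top Z)|\,d\xi$, see [15].

**(F2)** The integral of an integrable semialgebraic function with respect to some of its variables is definable in the o-minimal structure $\mathbb R_{\rm an,exp}$ [16]. If a gradient trajectory of a definable $C^1$ function stays in a compact subset of the domain, it has finite length [17, Thm. 2]. It therefore converges to a critical point.

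**(F3)** Suppose the linearization of a $C^1$ vector field at an equilibrium has an eigenvalue with positive real part. Then the points whose forward orbits stay in a small enough neighborhood of it form a Lebesgue null set. This follows from the center-stable manifold theorem [18, Thm. III.7].

## III. Problem statement

We consider a mechanism in modal coordinates,

$$\ddot q+\varepsilon\Gamma\dot q+\Omega^2q=bu,\qquad y=c^\top q,\tag{1}$$

where $q,b,c\in\mathbb R^n$, $\Omega=\operatorname{diag}(\omega_1,\dots,\omega_n)$ with $\omega_k>0$, and $\varepsilon>0$ is small. The damping matrix $\Gamma$ need not be diagonal. As in [3], each zero crossing of $y$ triggers a Dirac pulse in $u$, with amplitude $I>0$ and the sign of the crossing. Define

$$d_k:=\Gamma_{kk}/2,\qquad \beta_k:=b_kc_k,\qquad \kappa_k:=\beta_k/d_k .$$

To leading order, $\kappa_k/(2\varepsilon)$ is the height of the $k$-th resonance peak of the transfer function from $u$ to $\dot y$.

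**Standing Assumption.**

(i) $d_k>0$ and $\beta_k>0$ for all $k$.

(ii) $\omega_1,\dots,\omega_n$ are linearly independent over the rationals.

(iii) After relabeling, $\kappa_1>\dots>\kappa_n$, and no $\kappa_k$ equals $\kappa_1/2$.

The condition $\beta_k>0$ holds, for instance, when the sensor is collocated with the actuator and sees every mode. Items (ii) and (iii) exclude only a null set of parameters. We set

$$\mathcal S:=\{k:\kappa_k>\kappa_1/2\}.$$

Our goal is to determine the long-term behavior of the closed loop for small $\varepsilon$.

## IV. Hybrid model of the closed-loop system

### A. Hybrid model

Let $v:=\dot q$. Following [3], a logic variable $\sigma\in\{-1,1\}$ stores the sign of $y$. The system $\mathcal H_\varepsilon$, with state $x=(q,v,\sigma)$, is

$$\begin{aligned}\dot x&=(v,\,-\Omega^2q-\varepsilon\Gamma v,\,0),&& x\in\mathcal C:=\{\sigma c^\top q\ge0\},\\ x^+&=(q,\,v-\sigma Ib,\,-\sigma),&& x\in\mathcal D:=\{c^\top q=0,\ \sigma c^\top v\le0\}.\end{aligned}\tag{2}$$

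For $n=1$, this is the model of [3] away from the rest state.

**Proposition 1.** *System $\mathcal H_\varepsilon$ satisfies the hybrid basic conditions, and its maximal solutions are defined for all $t\ge0$.*

**Proof:** The sets are closed and the maps are continuous. Flow is possible from $\mathcal C\setminus\mathcal D$, and jumps land in $\mathcal C$. The variable $p:=v-\sigma Ib/2$ does not jump, and $(q,p)$ solves a linear differential equation with bounded input. Hence $|\ddot y|$ has a bound $M$ on flows over any bounded time interval. After a jump we have $\sigma\dot y\ge Ic^\top b>0$, so the next jump comes at least $Ic^\top b/M$ later. We conclude by [14, Prop. 6.10]. ∎

### B. Variables

Scaling $(q,v)$ rescales $I$. We therefore take $I=2\varepsilon$ without loss of generality, which gives the limit cycles a size of order one. The *modal amplitudes* are

$$r_k(q,v):=|c_k|\big(q_k^2+v_k^2/\omega_k^2\big)^{1/2}.$$

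Let $z_k:=c_k(q_k-\mathrm ip_k/\omega_k)$, so that $|z_k|=r_k(q,v)+O(\varepsilon)$. Then

$$\dot z_k=\mathrm i\omega_kz_k+\varepsilon\Big(\beta_k\sigma+\frac{\mathrm ic_k}{\omega_k}\big(\Gamma(p+\varepsilon\sigma b)\big)_k\Big),\qquad y=\operatorname{Re}\sum_kz_k,\tag{3}$$

and $\sigma=\operatorname{sign}y$ whenever $y\ne0$.

### C. Hybrid limit cycles

**Definition 1.** A complete solution is *$(T,N)$-periodic*, with $T>0$, if $x(t+T,j+N)=x(t,j)$ on its domain. Its range $\mathcal O$ is a *hybrid limit cycle*. A solution *converges exponentially* to $\mathcal O$ if $|x(t,j)|_{\mathcal O}\le M\exp(-\gamma(t+j))$ for some $M,\gamma>0$. The cycle is *locally exponentially stable* if this holds for all solutions starting near $\mathcal O$, with a common $\gamma$ and with $M$ proportional to $|x(0,0)|_{\mathcal O}$.

## V. Existence and stability of hybrid limit cycles

Let $\rho_k:=2\kappa_k/\pi$. The last statement below is what allows us to pass from finite-time averaging to asymptotic convergence.

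**Theorem 1.** *For each $k$ and all small $\varepsilon>0$, system $\mathcal H_\varepsilon$ has a $(2\pi/\omega_k+O(\varepsilon),2)$-periodic solution along which $r(q,v)=\rho_k\mathbf e_k+O(\varepsilon)$. Its cycle $\mathcal O_k$ is locally exponentially stable if $k\in\mathcal S$, and unstable otherwise. If $k\in\mathcal S$, there is a neighborhood $\mathcal N_k$ of $\rho_k\mathbf e_k$, independent of $\varepsilon$, such that all maximal solutions starting with $r(q,v)\in\mathcal N_k$ converge exponentially to $\mathcal O_k$.*

**Proof:** *Existence.* Consider the section $\{y=0,\sigma=1\}$ near $z=-\mathrm i\rho_k\mathbf e_k$, with coordinates $\chi=(\rho,z_\perp)$, where $\rho=|z_k|$ and $z_\perp=(z_l)_{l\ne k}$. Let $P_\varepsilon(\chi)$ represent $-z$ at the next zero of $y$. The crossings are transversal, so $P_\varepsilon(\chi)$ is smooth in $(\chi,\varepsilon)$ near $(\chi_0,0)$, where $\chi_0:=(\rho_k,0)$. Write

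$$P_\varepsilon(\chi)=R(\chi)\chi+\varepsilon B(\chi,\varepsilon).$$

Here the orthogonal matrix $R(\chi)$ fixes $\rho$ and multiplies $z_l$ by $-\exp(\mathrm i\omega_lT(\chi))$, where $T(\chi)$ is the crossing time for $\varepsilon=0$. Since $T(\rho,0)=\pi/\omega_k$, the eigenvalues of $R(\chi_0)$ are simple by (ii).

Integrating (3) over half a period, the first component of $B((\rho,0),0)$ is $(2\beta_k-\pi d_k\rho)/\omega_k$, which has a simple zero at $\rho_k$. We apply the implicit function theorem to $P_\varepsilon(\chi)-\chi=0$, with the first component divided by $\varepsilon$. This gives a smooth family of fixed points $\chi_\varepsilon$. The symmetry $x\mapsto-x$ then yields the periodic solution.

*Multipliers.* In the coordinates $(q,p)$, the linearization over the half period $T_\varepsilon$, including the saltation matrix, is

$$-\Big(I_{\rm d}+\frac{2\varepsilon}{\omega_k\rho_k}\begin{bmatrix}bc^\top&0\\0&0\end{bmatrix}+O(\varepsilon^2)\Big)\exp\Big(T_\varepsilon\begin{bmatrix}0&I_{\rm d}\\-\Omega^2&-\varepsilon\Gamma\end{bmatrix}\Big).$$

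Its eigenvalues are $1$ and those of $DP_\varepsilon(\chi_\varepsilon)$. By first-order perturbation of simple eigenvalues, the pair associated with $l\ne k$ has modulus

$$1+\varepsilon\frac{\pi d_l}{\omega_k}\Big(\frac{\kappa_l}{2\kappa_k}-1\Big)+O(\varepsilon^2).\tag{4}$$

The determinant shows that the remaining eigenvalue is $1-\varepsilon\pi d_k/\omega_k+O(\varepsilon^2)$. The stability and instability claims follow.

*Uniform neighborhood.* Let $k\in\mathcal S$. The $z_\perp$-component of $\chi_\varepsilon$ is smooth and $O(\varepsilon)$. Hence

$$P_\varepsilon(\chi)-\chi_\varepsilon=M(\chi,\varepsilon)(\chi-\chi_\varepsilon),\qquad M=R(\chi)+\varepsilon L(\chi,\varepsilon),$$

with $L$ continuous and $M(\chi_\varepsilon,\varepsilon)=DP_\varepsilon(\chi_\varepsilon)$. A smooth change of basis $S_\varepsilon=I_{\rm d}+O(\varepsilon)$ puts the latter matrix in real Jordan form. Let $Q_\varepsilon:=S_\varepsilon^\top S_\varepsilon$.

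Because $R(\chi)$ is orthogonal, $\varepsilon^{-1}(M^\top Q_\varepsilon M-Q_\varepsilon)$ extends continuously to $\varepsilon=0$. Evaluating it along $\chi_\varepsilon$ and using the multipliers, we see that it is negative definite at $(\chi_0,0)$. It is therefore negative definite on a fixed neighborhood, where $P_\varepsilon$ contracts the $Q_\varepsilon$-distance to $\chi_\varepsilon$. Finally, a solution starting with $r(q,v)$ close to $\rho_k\mathbf e_k$ reaches this neighborhood within one period, up to the symmetry. ∎

## VI. Instability of multi-frequency oscillations

### A. Averaged system

For $r\in\mathbb R^n$, let $y_k:=r_k\cos\theta_k$, $Y:=\sum_ky_k$ and $V(r):=\mathbb E|Y|$. The function $V$ is convex, is even in each $r_k$, and satisfies $V(r)\ge\frac2\pi\max_k|r_k|$. The averaged system is

$$\dot r_k=-d_kr_k+\beta_k\partial_kV(r)=-\beta_k\partial_k\Psi(r),\qquad\Psi(r):=\sum_k\frac{r_k^2}{2\kappa_k}-V(r).\tag{5}$$

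**Lemma 1.** *The function $V$ is $C^1$ on $\mathbb R^n\setminus\{0\}$. It is $C^2$ near every $r\neq0$, except possibly those with exactly two nonzero coordinates of equal modulus. Each $r\ne0$ generates a unique solution to (5), which stays in a compact subset of $\mathbb R^n\setminus\{0\}$. The orthant $\mathbb R^n_{\ge0}$ is invariant.*

**Proof:** We have $\partial_kV=\mathbb E[\operatorname{sign}(Y)\cos\theta_k]$. With $S:=\sum_kr_k\exp(\mathrm i\theta_k)$, rotation invariance gives $V=\frac2\pi\mathbb E|S|$. Thus $V$ is smooth where one $|r_k|$ exceeds the sum of the others.

Suppose three coordinates stay away from zero. The characteristic function of $S$ is a product of Bessel functions $J_0$ and is $O(|\xi|^{-3/2})$. By (F1), $\mathbb P(|S|\le\delta)\le C\delta^{3/2}$. Hence $1/|S|$ is locally uniformly integrable, and we may differentiate twice under the expectation.

If two coordinates stay away from zero, (F1) gives $\mathbb P(|Y|\le\delta)\le C\delta\log(1/\delta)$ for small $\delta$. This is then a modulus of continuity for $\nabla V$, and Osgood's criterion gives uniqueness.

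Next, $\frac{d}{dt}\sum_kr_k^2/(2\beta_k)=V-\sum_kr_k^2/\kappa_k$ is positive for small $r\ne0$ and negative for large $r$. Finally, $\partial_kV=0$ when $r_k=0$. ∎

**Proposition 2.** *Let $K\subset\mathbb R^{2n}\setminus\{0\}$ be compact and $T>0$. As $\varepsilon\to0$, the modal amplitudes of a solution to $\mathcal H_\varepsilon$ at time $t$ differ by $o(1)$ from the solution to (5) at time $\varepsilon t$ with the same initial amplitudes. This holds uniformly for $t\le T/\varepsilon$ and initial $(q,v)\in K$.*

**Proof:** Take any sequence of such solutions with $\varepsilon\to0$, and put $\zeta_k(\bar t):=\exp(-\mathrm i\omega_k\bar t/\varepsilon)z_k(\bar t/\varepsilon)$. By (3), these functions are uniformly bounded and uniformly Lipschitz on $[0,T]$. A subsequence thus converges uniformly to some $\zeta^\star$.

By (ii) and Weyl's theorem, the image of $d\bar t$ under $\bar t\mapsto(\bar t,\omega\bar t/\varepsilon)$ converges weakly to $d\bar t$ times the uniform measure on the torus. On an interval where $\zeta^\star\ne0$, the switching set $\{\operatorname{Re}\sum_k\zeta^\star_k(\bar t)\exp(\mathrm i\theta_k)=0\}$ is closed and null for this measure. We may therefore pass to the limit in the integral form of (3). With $r_k=|\zeta_k^\star|$, this gives

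$$\dot\zeta_k^\star=\big(-d_kr_k+\beta_k\partial_kV(r)\big)\zeta_k^\star/r_k,$$

where the right-hand side is zero if $r_k=0$. So $r$ solves (5). By Lemma 1 it never vanishes and is determined by its initial value, which proves the claim. ∎

### B. Conditional moments

Let $r\in\mathbb R_{>0}^n$, $a_k:=r_k^2-y_k^2$ and $\tau:=\sum_ka_k$. Let $f$ be the density of $Y$, defined pointwise by integrating $\pi^{-n}\prod_ka_k^{-1/2}$ over the section $\{\sum_ky_k=h\}$. When $0<f(h)<\infty$, we write $\mathbb E_h$ for the normalized integral over this section, that is, the expectation given $Y=h$.

If $f(0)<\infty$, then for all $\psi\in\mathbb R^n$,

$$r_k\partial_kV=2f(0)\,\mathbb E_0a_k,\qquad\sum_{k,l}\psi_kr_k\,\psi_lr_l\,\partial_k\partial_lV=2f(0)\,\mathbb E_0\Big(\sum_k\psi_ky_k\Big)^2.\tag{6}$$

The first identity follows by integrating in $\theta_k$. For the second, differentiating $\frac2\pi\mathbb E|S|$ twice gives

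$$\tfrac2\pi\,\mathbb E\Big[\Big(\sum_k\psi_kr_k\sin(\theta_k-\arg S)\Big)^2\big/|S|\Big].$$

Along each circle $\theta+\phi(1,\dots,1)$, the sum $Y$ vanishes twice, with $|dY/d\phi|=|S|$ and $(y_k)_k=\pm(r_k\sin(\theta_k-\arg S))_k$. A change of variables gives (6), and also $f(0)=\mathbb E[1/(\pi|S|)]$. By the proof of Lemma 1, $f(0)$ is finite unless $n=2$ and $r_1=r_2$.

Let $g(h):=\int_h^\infty xf(x)\,dx$, which is even and nonincreasing in $|h|$. Integration by parts gives $\mathbb E[y_k\varphi(Y)]=\mathbb E[a_k\varphi'(Y)]$ for smooth $\varphi$. Hence $g(h)=f(h)\,\mathbb E_h\tau$ almost everywhere, so $\mathbb E_h\tau$ is the Stein kernel of $Y$ [19]. We define

$$\mathcal T(r):=\operatorname*{ess\,sup}_h\mathbb E_h\tau,\qquad\text{so that}\qquad g\le\mathcal T(r)f.\tag{7}$$

We will bound $\mathcal T$ by induction on $n$, conditioning on one coordinate, in the spirit of the treatment of Kac's walk in [20]. Let $r^{(k)}$ denote $r$ with its $k$-th coordinate deleted, and let $t_k:=\mathbb E_h(\tau-a_k)$. Conditioning on $y_k$ gives $t_k\le\mathcal T(r^{(k)})$.

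### C. One-mode and two-mode estimates

Define $\Lambda(u):=u/2-u^2/16=1-(1-u/4)^2$.

**Lemma 2.** *Let $n\ge2$, $e\ge r_k^2$, $\Theta\ge\mathcal T(r^{(k)})$ and $u:=e/\Theta$. If $u\le8/3$, or if $h=0$ and $u\le4$, then*

$$\mathbb E_ha_k\le e-\Lambda(u)\,t_k.\tag{8}$$

*In particular, $\mathcal T(r)\le\Theta+e/2+e^2/(16\Theta)$ when $u\le8/3$.*

**Proof:** The last claim follows from (8) and $t_k\le\Theta$. The right-hand side of (8) increases with $e$, again because $t_k\le\Theta$. We may thus assume $e=r_k^2=1$ and $h\ge0$.

In this proof, $f$ and $g$ refer to $r^{(k)}$. Write $s=s(x):=\sqrt{1-x^2}$ and $d\theta:=dx/s$ on $(-1,1)$. We must show

$$\int x^2F\,d\theta\ge\Lambda(u)\int G\,d\theta,\qquad F(x):=f(h-x),\quad G(x):=g(h-x).\tag{9}$$

Since $g'(x)=-xf(x)$ and $ug\le f$, the function $g(x)\exp(ux^2/2)$ is nonincreasing in $|x|$. Hence $(g,f)$ is an absolutely continuous positive mixture, over $L>0$, of the pairs

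$$g_L(x)=\exp(-ux^2/2)\mathbf 1_{|x|<L},\qquad f_L=ug_L+L^{-1}\exp(-uL^2/2)(\delta_L+\delta_{-L}).$$

It suffices to prove (9) for these pairs.

*Case $h+L<1$.* Both $F$ and $G$ are supported inside $(-1,1)$ and are symmetric about $h$, and $G'=-(x-h)F$. Therefore

$$\int x^2F\,d\theta\ \ge\int(x-h)^2F\,d\theta=\int G\,d\theta+\int(x-h)\frac{x}{s^3}G\,dx\ \ge\int G\,d\theta .$$

The first inequality uses $s(h+x)\le s(h-x)$ for $x\geq0$, and the second uses that $x/s^3$ increases. As $\Lambda\le1$, (9) holds.

*Case $h+L>1$.* Put $\gamma(x):=\exp(-ux^2/2)$, $\eta:=uh$ and $\alpha:=h-L$. Up to a constant factor, $G=\gamma(x)\exp(\eta x)\mathbf 1_{x>\alpha}$ on $(-1,1)$. With $\mathcal I_m$ the modified Bessel functions, let

$$\xi:=\frac{\int x^2\gamma\,d\theta}{\int\gamma\,d\theta}=\frac12-\frac{\mathcal I_1(u/4)}{2\,\mathcal I_0(u/4)}.$$

The recurrences $\mathcal I_0=\frac2x\mathcal I_1+\mathcal I_2$ and $\mathcal I_1=\frac4x\mathcal I_2+\mathcal I_3$ give $\frac{4x}{8+x^2}\le\mathcal I_1/\mathcal I_0\le\frac x2$. Thus $u\xi\ge\Lambda(u)$, and

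$$\tfrac13\le\xi\le\tfrac12-\tfrac u{17}\qquad\text{if }u\le\tfrac83.\tag{10}$$

Let $D(x):=\int_x^1(\tilde x^2-\xi)\gamma\,d\theta$, so that $D(0)=D(1)=0$. We claim that, on $[0,1]$,

$$\xi\,xs\gamma\le D\le\big(\xi+(1-2\xi)x^2\big)xs\gamma .\tag{11}$$

Indeed, for any $\nu$, the function $D-(\xi+\nu x^2)xs\gamma$ vanishes at $0$ and $1$. Its derivative is

$$\frac{x^2\gamma}{s}\Big[2\xi-1-3\nu+4\nu x^2+us^2(\xi+\nu x^2)\Big].$$

For $\nu=0$ the bracket decreases, which gives the lower bound. For $\nu=1-2\xi$ it equals $s^2[u(\xi+\nu x^2)-4\nu]$. This changes sign from negative to positive, which gives the upper bound.

Folding the integral onto $(0,1)$ and integrating by parts, we get

$$J:=\int(x^2-\xi)G\,d\theta=\int_0^1D\,d\Xi,\qquad\Xi(x):=\exp(\eta x)\mathbf 1_{x>\alpha}+\exp(-\eta x)\mathbf 1_{x<-\alpha}.$$

If $\alpha\le-1$ or $\alpha\ge0$, then $\Xi$ is nondecreasing. So $J\ge0$, and (9) follows from $F\ge uG$. This settles $h=0$.

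It remains to treat $\alpha=-m\in(-1,0)$ with $u\le8/3$. Write $G_m:=\gamma(m)\exp(-\eta m)$, $s_m:=s(m)$ and $P:=\xi+(1-2\xi)m^2$. Taking into account the atom of $F$ at $-m$, and $uL=\eta+um$, it suffices to prove

$$J+\frac{m^2G_m}{(\eta+um)s_m}\ge0.$$

The function $\Xi$ is nondecreasing except for a jump $-\exp(-\eta m)$ at $m$, and $G\ge G_m$ on $(m,1)$. By (11),

$$J\ge\eta\int_m^1D\exp(\eta x)\,dx-D(m)\exp(-\eta m)\ge G_m\big(\eta\xi s_m^3/3-Pms_m\big).$$

With $Z:=\eta s_m^2/(3m)$, the required inequality reduces to $(P-\xi Z)(3Z+us_m^2)\le1$. The left-hand side is at most $(3P+\xi us_m^2)^2/(12\xi)$, and

$$3P+\xi us_m^2=(1-m^2)\,\xi(3+u)+m^2\,3(1-\xi).$$

By (10), we have $3(1-\xi)\le2\le\sqrt{12\xi}$ and $\xi(3+u)^2\le(\frac12-\frac u{17})(3+u)^2<12$. The convex combination is thus at most $\sqrt{12\xi}$, as required. ∎

Lemma 2 is not accurate enough when two modes dominate. A direct computation covers that situation.

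**Lemma 3.** *Let $n=2$ and $r_1\ge r_2$. Then*

$$\mathbb E_h\tau\le\max\{r_1^2,\ 0.661(r_1^2+r_2^2)\},\qquad\mathbb E_h\tau\le\max\{r_1^2,\ 0.596(r_1^2+r_2^2)\}+0.4h^2.$$

**Proof:** We use the following observation twice. If a symmetric law of $x$ is reweighted by a power series in $x$ with nonnegative coefficients, then the mean becomes nonnegative and the second moment does not decrease. Let $R:=r_1+r_2$, $d:=r_1-r_2$ and $h\ge0$. The value $h=d$ is excluded, since $f(d)=\infty$.

If $h<d$, then $x:=-y_2$ has the arcsine law reweighted by $(r_1^2-(h+x)^2)^{-1/2}$. Hence $\mathbb E_hx\ge0$ and $\mathbb E_hx^2\ge r_2^2/2$, which gives $\mathbb E_h\tau\le r_1^2$.

If $d<h<R$, write $y_1=(h+d)/2+x$, $\ell:=(R-h)/2$ and $A:=(R+h)/2$. Then $\tau=(R^2-h^2)/2-2dx-2x^2$. On $(-\ell,\ell)$, the density of $x$ is proportional to

$$\big[(\ell^2-x^2)(A^2-x^2)\big]^{-1/2}\Big[1-\frac{2dx+d^2}{A^2-x^2}\Big]^{-1/2}.$$

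The observation applies to the second factor. With $\mu:=\ell^2/A^2$ and $C_i:=4^{-i}\binom{2i}i$, we get $\mathbb E_hx\ge0$ and

$$\frac{\mathbb E_hx^2}{\ell^2}\ge\frac{\sum_{i\ge0}C_iC_{i+1}\mu^i}{\sum_{i\ge0}C_i^2\mu^i}\ge\frac12+\frac\mu{16}.$$

The last step holds because $C_iC_{i+1}-\frac12C_i^2=\frac{i}{2i+2}C_i^2\ge\frac1{16}C_{i-1}^2$ for $i\ge1$. Therefore

$$\mathbb E_h\tau\le\frac{R^2}4+\frac{Rh}2-\frac{3h^2}4-R^2\varphi(h/R),\qquad\varphi(x):=\frac{(1-x)^4}{32(1+x)^2}.$$

The function $\varphi$ is convex on $[0,1]$, and its tangent at $0.3$ gives $\varphi(x)\ge0.014-0.0323x$. Thus

$$\mathbb E_h\tau\le0.236R^2+0.5323Rh-0.75h^2\le\min\{0.3305R^2,\ 0.298R^2+0.4h^2\}.$$

We conclude with $R^2\le2(r_1^2+r_2^2)$. ∎

### D. A bound for any number of modes

Define

$$e(w):=w(2-w),\qquad\Phi(w,W):=(1-w/2)(W+5w/7).$$

**Proposition 3.** *Let $W\ge1.35w>0$ and $w+W\le1$. Suppose that $r_k^2\le e(w_k)$ for all $k$, where $0<w_k\le w$ and $\sum_kw_k\le W$. Then $\mathcal T(r)\le\Phi(w,W)$.*

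**Proof:** We use induction on $n$. Since $\Phi$ increases in both arguments, we may assume $w=w_1\ge w_2\ge\cdots$. Next, divide $w$, $W$ and all $w_k$ by $N:=w+W$. The ratio $e(w_k)/e(w_k/N)$ is largest for $k=1$, while $\Phi(w,W)/e(w)$ is unchanged. As $\mathcal T$ is homogeneous of degree two, we may therefore assume $W=1-w$, and then $w\le20/47$. Put $e_k:=e(w_k)$ and

$$\Theta:=\Phi(w,1-w)=1-w+\frac{w(3+2w)}{14}=e_1+\frac{(2-w)(7-16w)}{14}.$$

For $n=1$, we have $\mathcal T=r_1^2\le\Theta$. Let $n\ge2$, and suppose that $\mathcal T(r)>\Theta$. Fix $h$ with $\mathbb E_h\tau>\Theta$, and put $\bar a_k:=\mathbb E_ha_k$. Whenever (8) holds with $e=e_k$, we have

$$\bar a_k\le\frac{e_k-\lambda\Theta}{1-\lambda}\qquad\text{for }0\le\lambda\le\Lambda(u)<1.\tag{12}$$

Let $\bar w:=w(11-16w)/14$, which is at most $121/896<0.1351$. We reach a contradiction in each of three cases.

*Case 1: $w\le20/67$.* Here $1-w-w_k\ge1.35w$, so the induction hypothesis gives

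$$\mathcal T(r^{(k)})\le\Theta_k:=\Phi(w,1-w-w_k)=\Theta-w_k(1-w/2).$$

We have $u=e_k/\Theta_k\le1$, so $1/\Lambda(u)=2/u+2/(8-u)\le2/u+2/7$. Using (12) with $1/\lambda=2/u+2/7$, we obtain

$$\bar a_k\le w_k\Big(1-\frac{w_k}2\Big)\Big(1+\frac{w_k(4/7+w-9w_k/7)}{2\Theta_k-5e_k/7}\Big).$$

The denominator is at least $\Delta:=(2-w)(1-2w)\ge0.68$. Also, $4/7+w-\Delta/2=3.5w-w^2-3/7\le1.8w$ for $w\le0.3$. Hence

$$\frac{\bar a_k}{w_k}-1\le\frac{w_k(1.8w-9w_k/7)}{\Delta}\le\frac{0.63w^2}{\Delta}\le w^2.$$

Summing gives $\mathbb E_h\tau\le(1-w)(1+w^2)$. This is at most $\Theta$, because $14w^2-12w+3>0$.

*Case 2: $w>20/67$ and $w_2\ge\bar w$.* By Lemma 3,

$$\mathcal T(r_1,r_2)\le\Theta':=\max\{e_1,\ 0.661(e_1+e_2)\},$$

and $\Theta'>1/2$. Add the other modes one at a time. By Lemma 2, mode $k$ raises the bound by at most $e_k/2+e_k^2/8\le w_k$. So $\mathcal T(r)\le\Theta'+1-2w-w_2$, and it suffices to show

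$$\Theta'-w_2\le w(17+2w)/14 .$$

For $\Theta'=e_1$, this is the condition $w_2\ge\bar w$. Otherwise, note that $0.661e_2-w_2\le0.322^2/2.644<0.0393$. On the other hand, $w(17+2w)/14-0.661e_1$ increases for $w\ge20/67$ and exceeds $0.0394$ at $20/67$.

*Case 3: $w>20/67$ and $w_2<\bar w$.* For $k\ge2$, the induction hypothesis gives $\mathcal T(r^{(k)})\le\Theta$. As $\Theta\ge0.69$, we have $u=e_k/\Theta\le\min\{4w_k,\ 0.366\}$. By (12),

$$\bar a_k\le w_k\frac{(1-w_k/2)(1+u/8)}{(1-u/4)^2}\le1.22w_k .$$

Thus $t_1\le1.22(1-2w)$. For the first mode, the induction hypothesis gives

$$\mathcal T(r^{(1)})\le\Theta_1:=\Phi\big(\bar w,\max\{1-2w,\ 1.35\bar w\}\big).$$

Lemma 2 with $u_1:=\min\{8/3,\ e_1/\Theta_1\}$ yields $\mathbb E_h\tau\le e_1+1.22(1-2w)(1-u_1/4)^2$. This is at most $\Theta$ provided that

$$(1-u_1/4)^2\le\varrho(w):=\frac{(2-w)(7-16w)}{17.08\,(1-2w)}.\tag{13}$$

The function $\varrho$ is concave and decreasing, since $17.08\varrho=15.5-8w-1.5/(1-2w)$.

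For $w\le0.4$, we have $\Theta_1\le\Phi(0.136,1-2w)\le1.023-1.864w$. This implies $u_1\ge8w-1.31$, because

$$e_1-(8w-1.31)(1.023-1.864w)=13.912w^2-8.62584w+1.34013$$

has negative discriminant. The resulting upper bound on $(1-u_1/4)^2$ is convex in $w$, so it suffices to check the two endpoints. For $w\ge0.4$, $u_1$ is nondecreasing in $w$, and we evaluate it at $0.4$ and $0.417$. The following table thus proves (13).

| $w$ | $u_1\ge$ | $(1-u_1/4)^2\le$ | $\varrho(w)\ge$ |
|---|---|---|---|
| $20/67$ | $8w-1.31$ | $0.534$ | $0.549$ |
| $0.4$ | $8w-1.31$ | $0.279$ | $0.281$ |
| $[0.4,\ 0.417]$ | $2.33$ | $0.175$ | $0.183$ |
| $[0.417,\ 20/47]$ | $2.65$ | $0.114$ | $0.118$ |

This completes the induction. ∎

### E. Instability

We can now prove the key inequality.

**Theorem 2.** *Let $n\ge2$ and $r\in\mathbb R_{>0}^n$, with $r_1\ne r_2$ if $n=2$. There exists $\psi\in\mathbb R^n$ such that*

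$$\mathbb E_0\Big(\sum_k\psi_ky_k\Big)^2>\sum_k\psi_k^2\,\mathbb E_0a_k.\tag{14}$$

*Consequently, at every equilibrium of (5) with at least two nonzero coordinates, the linearization exists and has a positive eigenvalue.*

**Proof:** Suppose that (14) fails for all $\psi$. Scale $r$ so that $\mathbb E_0\tau=1$, and put $w_k:=\mathbb E_0a_k$. For this argument, order the modes so that $w_1\ge w_2\ge\cdots$.

For an index set $A$, let $w_A:=\sum_{k\in A}w_k$ and take $\psi_k=\mathbf 1_{k\in A}-w_A$. Since $\sum_ky_k=0$, we get

$$\mathbb E_0\Big(\sum_{k\in A}y_k\Big)^2\le w_A(1-w_A).\tag{15}$$

For $A=\{k\}$, this reads $r_k^2\le e(w_k)$.

Let $W:=1-w_1>0$. Apply Lemma 2 at $h=0$, with $k=1$, $e=e(w_1)=1-W^2$ and $\Theta=\max\{\mathcal T(r^{(1)}),\ e/4\}$. It gives $\Lambda(u)\le w_1$, that is, $u\le4(1-\sqrt W)<4$. Hence

$$\mathcal T(r^{(1)})\ge H(W):=\tfrac14(1+W)(1+\sqrt W).\tag{16}$$

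The function $H$ is increasing, and the derivative of $H(x)/x$ is at most $-1/(4x^2)$ on $(0,1)$. We contradict (16) in each of three cases.

*Case 1: $W\ge27/47$.* By Proposition 3 and $\sqrt W>3/4$,

$$\mathcal T(r^{(1)})\le\Phi(w_1,W)=\Big(1-\frac{w_1}2\Big)\Big(1-\frac{2w_1}7\Big)<\Big(1-\frac{w_1}2\Big)\Big(1-\frac{w_1}{2(1+\sqrt W)}\Big)=H(W).$$

*Case 2: $1.35w_2\le W<27/47$.* By Proposition 3,

$$\frac{\mathcal T(r^{(1)})}{W}\le\frac{\Phi(W/1.35,W)}{W}=\frac{289}{189}\Big(1-\frac W{2.7}\Big).$$

By the computation in Case 1, this affine function is below $H(W)/W$ at $W=27/47$. Its slope exceeds $-0.57$, whereas that of $H(W)/W$ is below $-0.75$ for $W\le27/47$. So it stays below $H(W)/W$.

*Case 3: $W<1.35w_2$.* Let $\delta:=W-w_2$, so that $\delta<0.35w_2$. Since $2w_2+\delta\le1$, we have $\delta<0.15$. Condition on $y_1+y_2$, and use Lemma 3 together with (15) for $A=\{1,2\}$:

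$$1-\delta\le\max\big\{e(w_1),\ 0.596\,(e(w_1)+e(w_2))\big\}+0.4\,\delta(1-\delta).$$

We have $e(w_1)+e(w_2)\le(1-\delta)(3+\delta)/2$. If the second term attained the maximum, we would get $1\le0.894+0.698\delta$, which is false. Therefore $1-\delta\le1-W^2+0.4\delta$, that is, $\delta\ge W^2/1.4$.

As $\delta<7W/27$, it follows that $W<0.363$ and $w_2\le W-W^2/1.4<0.27$. By Proposition 3,

$$\frac{\mathcal T(r^{(1)})}{w_2}\le\frac{\Phi(w_2,1.35w_2)}{w_2}=\frac{289}{280}(2-w_2).$$

At $w_2=0.27$, the right-hand side is below $1.786$ and $H(w_2)/w_2$ is above $1.786$. Comparing slopes as before, we obtain $\mathcal T(r^{(1)})<H(w_2)\le H(W)$. This proves (14).

Now consider an equilibrium with at least two nonzero coordinates, which we may take to be nonnegative. If exactly two are nonzero, they differ, because $r_k=r_l>0$ would force $\kappa_k=\kappa_l$. Thus $\Psi$ is $C^2$ there. We apply (6) and (14) to the nonzero coordinates. Since $r_k^2/\kappa_k=r_k\partial_kV$, the Hessian of $\Psi$ in the direction $(\psi_kr_k)_k$ is

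$$2f(0)\Big[\sum_k\psi_k^2\,\mathbb E_0a_k-\mathbb E_0\Big(\sum_k\psi_ky_k\Big)^2\Big]<0.$$

Hence $-\operatorname{diag}(\beta_k)\nabla^2\Psi$ has a positive eigenvalue. ∎

**Remark 1.** The margin can be small. For $r=(1,1,1)$, inequality (14) amounts to $\mathbb E_0\tau<1.8$. The values in [21] give $\mathbb E_0\tau=\mathbb E|S|/\mathbb E|S|^{-1}\approx1.757$.

## VII. Convergence to a single rhythm

We now state the main result for the hybrid system. Recall that $I=2\varepsilon$ and that the Standing Assumption is in force.

**Theorem 3.** *There exist nonempty disjoint open sets $\mathcal B_k\subset\mathbb R^{2n}$, $k\in\mathcal S$, independent of $\varepsilon$, with the following properties.*

*(i) The union of the sets $\mathcal B_k$ has full Lebesgue measure.*

*(ii) For each compact $K\subset\mathcal B_k$ there is $\varepsilon_K>0$ such that, for $0<\varepsilon<\varepsilon_K$, every maximal solution to $\mathcal H_\varepsilon$ starting with $(q,v)\in K$ converges exponentially to $\mathcal O_k$.*

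*(iii) If $\kappa_1>2\kappa_k$ for all $k\ge2$, then $\mathcal S=\{1\}$ and $\mathcal B_1=\{(q,v):(q_1,v_1)\ne(0,0)\}$.*

*In particular, in any bounded set, all initial conditions outside a subset whose measure tends to zero with $\varepsilon$ lead to one of the cycles $\mathcal O_k$, $k\in\mathcal S$.*

**Proof:** The equilibria of (5) in $\mathbb R^n_{\ge0}$ with one nonzero coordinate are the points $\rho_k\mathbf e_k$. At such a point, $\nabla^2V$ is diagonal, with $\partial_k^2V=0$ and $\partial_l^2V=1/(\pi\rho_k)$ for $l\ne k$. The linearization therefore has the eigenvalues $-d_k$ and $d_l(\kappa_l/(2\kappa_k)-1)$. It is Hurwitz if $k\in\mathcal S$, and has a positive eigenvalue otherwise. For $k\in\mathcal S$, let $\mathcal B_k$ be the set of $(q,v)$ such that $r(q,v)$ lies in the basin of $\rho_k\mathbf e_k$ for (5). These sets are nonempty, open and disjoint.

*(i)* We have

$$V(r)=\pi^{-n}\int_{(-1,1)^n}|r^\top x|\prod_k(1-x_k^2)^{-1/2}dx,$$

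and the integrand is semialgebraic. After a linear rescaling, (5) is a Euclidean gradient system. By Lemma 1 and (F2), each of its solutions converges to a nonzero equilibrium. By Theorem 2, (F3) applies at every such equilibrium in the orthant, except at $\rho_k\mathbf e_k$ with $k\in\mathcal S$.

As in [22], cover these unstable equilibria by countably many of the neighborhoods given by (F3). A solution converging to one of them then lies in a fixed null set at some integer time. Moreover, by convexity of $V$, any two solutions $r$, $\tilde r$ satisfy

$$\frac d{dt}\sum_k\frac{(r_k-\tilde r_k)^2}{\beta_k}\ge-2\max_ld_l\sum_k\frac{(r_k-\tilde r_k)^2}{\beta_k}.$$

So the flow maps have Lipschitz inverses, and preimages of null sets are null. The exceptional amplitudes thus form a null set. By polar coordinates, so do the corresponding $(q,v)$.

*(ii)* By compactness, there is $T$ such that all solutions to (5) from $r(K)$ lie, at time $T$, in a compact subset of the interior of $\mathcal N_k$. By Proposition 2, the modal amplitudes of the hybrid solutions lie in $\mathcal N_k$ at time $T/\varepsilon$ when $\varepsilon$ is small. Theorem 1 then applies.

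*(iii)* The face $r_1=0$ is invariant, so it does not meet the basin of $\rho_1\mathbf e_1$. Consider a solution to (5) with $r_1(0)>0$, and hence $r_1>0$ at all times. Suppose that its limit is not $\rho_1\mathbf e_1$. Then $U:=\sum_{l\ge2}r_l^2$ has a positive limit.

Let $f$ and $g$ refer to $\sum_{l\ge2}y_l$, so that $g\le Uf$ by (7). Both $g(y_1)$ and $\sin^2\theta_1$ are nonincreasing in $|y_1|$. Chebyshev's integral inequality therefore gives

$$U\,\frac{\partial_1V}{r_1}=2U\,\mathbb E[f(y_1)\sin^2\theta_1]\ge2\,\mathbb E[g(y_1)\sin^2\theta_1]\ge\mathbb Eg(y_1)=\frac12\sum_{l\ge2}r_l\partial_lV .$$

At the limiting equilibrium, the last sum equals $\sum_{l\ge2}r_l^2/\kappa_l\ge U/\kappa_2$. Thus

$$\liminf_{t\to\infty}\frac{\dot r_1}{r_1}\ge d_1\Big(\frac{\kappa_1}{2\kappa_2}-1\Big)>0,$$

which contradicts boundedness.

The final assertion follows from (i), (ii) and the inner regularity of Lebesgue measure. ∎

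**Remark 2.** The threshold $\varepsilon_K$ depends on $K$ and is not explicit. We do not claim convergence from almost every initial condition for a fixed $\varepsilon>0$.

## VIII. Illustration and discussion on design

Consider $n$ identical linearized pendulums, joined in a chain by springs of stiffness $k_s>0$. The first is tied to a wall by the same spring, and the neuron senses and drives the last. With $\phi_k:=(2k-1)\pi/(4n+2)$, we have

$$\omega_k^2=1+4k_s\sin^2\phi_k,\qquad\beta_k=\frac{4\cos^2\phi_k}{2n+1}.$$

As analytic functions of $k_s$, the frequencies have distinct branch points and are thus linearly independent. The non-resonance condition therefore holds for all but countably many $k_s$. For such $k_s$, the outcome depends on where the friction acts.

- With equal friction in the pivots, $\kappa_k$ is proportional to $\cos^2\phi_k$, and $\mathcal S=\{1,\dots,\lceil n/2\rceil\}$. The chain has $\lceil n/2\rceil$ stable modal rhythms, and the initial condition selects among them.
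- With equal dashpots in parallel with the springs, $\kappa_k$ is proportional to $\cot^2\phi_k$, and $\kappa_1\ge9\kappa_2$. The slowest mode is the only stable one, and Theorem 3(iii) applies.

The results also separate two design tasks. The sensor selects the rhythm: if all $b_k$ are nonzero, one can choose $c$ so that any prescribed peak is more than twice as high as all others. The pulse amplitude sets the size of the rhythm: undoing the normalization $I=2\varepsilon$, the output amplitude on $\mathcal O_k$ is $I\kappa_k(1+O(\varepsilon))/(\pi\varepsilon)$, and $\mathcal S$ does not depend on $I$.

## IX. Conclusion

We have shown that one zero-crossing neuron entrains a linear mechanism to a single natural mode, whatever the number of modes. This holds in the limit of light damping, under the Standing Assumption, and outside a vanishing fraction of initial conditions. The selected modes are those whose resonance peak exceeds half of the highest one. Resonant frequencies, nonlinear mechanics, explicit damping thresholds and online adaptation of $I$ remain open.
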